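\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Natural boundaries for the spectra of\\[2mm] generic mixed-regular random graphs}
\vskip 10mm
{\bf ABSTRACT}
\end{center}
The eigenvalue density of a large random graph with prescribed degrees is encoded in a Hammerstein equation with a Bessel kernel. For regular graphs, this equation is solved by a single exponential, and the resulting McKay density is analytic inside its support. We ask how much of this survives when degrees are mixed. We first prove that, if the degrees are bounded, at least 2 and not all equal, the equation has no exponentially decaying solution at any real energy. We then take degrees between 3 and $D$ and prove that, for almost every choice of their proportions, the density is not real-analytic on any subinterval of the spectrum. The whole spectrum is then a natural boundary of the averaged resolvent. For mixtures of two such degrees, the exceptional proportions, if there are any, form a set of zero logarithmic capacity. The singularities come from resonances of finite clusters of low-degree vertices, which we show cannot cancel in the expansion around the McKay distribution.

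\section{Introduction}

The eigenvalue distribution $\mu$ of a large sparse random graph is usually approached through its resolvent
\beq
R(z)=\int\frac{\mu(d\la)}{\la-z},\qquad \Im z>0,
\eeq
whose boundary values give the density $p(\la)=\pi^{-1}\Im R(\la+i0)$. Field theory methods reduce the computation of $R$ to a nonlinear integral equation in one variable \cite{RB,MF}; see \cite{review} for a review and \cite{BL} for the rigorous counterpart. Akara-pipattana and Evnin \cite{AE} have obtained such an equation, as a saddle point condition, for graphs with prescribed degrees. For regular graphs it is solved by one exponential, and this yields the McKay distribution \cite{mckay}. For mixed-regular graphs, where several degrees occur in fixed proportions, they observe that iterating the equation generates ever more exponentials. They therefore solve it numerically, using polynomials multiplied by a fixed exponential, and find densities with elaborate shapes.

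It is natural to ask whether this proliferation of exponentials is only an inconvenience. The exponentials might add up to a function that still decays exponentially. The density might then be analytic apart from a few special points, and perhaps expressible through special functions. There are precedents: the Anderson model on a regular tree obeys a similar equation, and its density of states is analytic for potentials close to the Cauchy law \cite{AK}, and in suitable energy windows at strong disorder \cite{kaminaga}.

What is known about $\mu$ does not settle the matter. For supercritical graphs it has a continuous part \cite{BSV}. It also has an absolutely continuous part, as shown for concentrated degree distributions in \cite{AB}, and recently in general, with a density positive almost everywhere on the spectrum, in \cite{BCS}. For Erd\H{o}s--R\'enyi graphs the atoms of $\mu$ are dense \cite{tour}, which excludes analyticity at once, but for bounded degrees and no leaves there are only finitely many atoms \cite{salez}. Lifshitz tails \cite{BS} produce singularities at spectral edges only. We know of no result, in either direction, on analyticity inside the spectrum of a mixed-regular graph without leaves.

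Our aim is to show that both exponential decay and analyticity are lost. If the degrees are bounded, at least 2 and not all equal, no solution of the integral equation at a real energy decays exponentially (Theorem~\ref{thdecay}). If the degrees lie between 3 and $D$, then for all proportions outside a very thin set, $R$ cannot be continued analytically through any point of the spectrum (Theorem~\ref{thmain}). The second statement is our main result. It describes singularities of the Griffiths type \cite{griffiths}, caused by rare local configurations, at every energy in the spectrum. We do not prove that the exceptional set is empty.

We set up the equation in section~\ref{seccav}. In section~\ref{secdecay} we exclude exponential decay and, for degrees at least 3, find the exact decay exponent of solutions at zero energy that are positive mixtures of decaying exponentials. In section~\ref{secreal} we show that, near transcendental energies, the solution is analytic in the concentration of low-degree vertices, uniformly up to the real axis. In section~\ref{secexp} we expand in this concentration and locate poles of the coefficients. Section~\ref{secmix} shows that these poles approach every point of the spectrum and deduces the main theorem. We conclude in section~\ref{secconc}.

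\section{Cavity representation}\label{seccav}

Let $x_d$ be the fraction of vertices of degree $d$, let $D$ be the largest degree present, and put
\beq
K=D-1,\qquad X(y)=\sum_d x_dy^d,\qquad c=X'(1),\qquad \phi(y)=\frac{X'(y)}{c}=\sum_d q_d\,y^{d-1}.
\eeq
Except in Theorem~\ref{thdecay}, all degrees are at least 3, so that $\phi(y)\le y^2$ on $[0,1]$. The letter $C$ denotes constants that may change from line to line.

A large random graph with these degrees converges locally to a random tree. Its root has $d$ children with probability $x_d$, and every other vertex has $k=d-1$ children with probability $q_d$. The limiting resolvent $R(z)$ is the expected diagonal entry of $(A-z)^{-1}$ at the root, where $A$ is the adjacency operator \cite{BL}. The support of $\mu$ is $[-2\sqrt K,2\sqrt K]$, see \cite{BCS}. The tree is unimodular \cite{AL}: under any rule for sending mass between vertices that makes no reference to the root, the root sends and receives the same expected mass.

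For a directed edge $e=(a\to b)$, cut the edge and let $\Gamma_e=\Gamma_{ab}$ be the diagonal resolvent entry at $a$. We call the other edges entering $a$ the \emph{inputs} of $e$. Then
\beq\label{rec}
\Gamma=-1/S,\qquad S=z+\Gamma_1+\cdots+\Gamma_k,
\eeq
where the inputs $\Gamma_i$ are independent copies of $\Gamma$, independent of $k$. For $\Im z>0$, the recursion \emph{forgets its initial data}: if it is started from arbitrary values in the closed upper half-plane, inserted at depth at least $m$, the output tends to $\Gamma_e$ as $m\to\infty$, uniformly in these values. Indeed, it is a contraction for large $\Im z$, and Vitali's theorem extends the convergence to all $\Im z>0$.

For functions on $[0,\infty)$, define
\beq\label{Tdef}
Tf(\rho)=-\int_0^\infty\! d\rho'\,J_0(2\sqrt{\rho\rho'})\,f'(\rho')=f(0)-\int_0^\infty\! d\rho'\sqrt{\frac{\rho}{\rho'}}\,J_1(2\sqrt{\rho\rho'})\,f(\rho').
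\eeq
Since $Te^{is\rho}=e^{-i\rho/s}$ for $\Im s>0$, the function $h(\rho)=\E\,e^{i\rho\Gamma}$ satisfies
\beq\label{ham}
h=T\big[e^{iz\rho}\phi(h)\big],\qquad h(0)=1,
\eeq
and
\beq\label{Rh}
R(z)=i\int_0^\infty d\rho\,e^{iz\rho}X(h(\rho)).
\eeq
Equation (\ref{ham}) is the saddle point equation of \cite{AE}, with $h=g/\sqrt c$ and the sign of $z$ reversed.

We work in the Sobolev space $H^1=H^1(0,\infty)$, which is an algebra. Decaying exponentials span a dense subspace. Checking on them, one finds that $T$ is a unitary involution of $H^1$ that preserves $f(0)$, and that
\beq\label{Tprop}
\|Tf\|_2=\|f'\|_2,\qquad \|(Tf)'\|_2=\|f\|_2,\qquad \widehat{Tf}(s)=\frac{if(0)}{s}+\frac{\hat f(-1/s)}{s^2},
\eeq
where $\hat f(s)=\int_0^\infty d\rho\, e^{is\rho}f(\rho)$ for $\Im s>0$.

For $b\in H^1$, the operator $v\mapsto T(bv)$ has a compact square. To see this, let $v_n\to0$ weakly. Then $\|bv_n\|_2+\|b'v_n\|_2\to0$ by dominated convergence. Hence $y_n=T(bv_n)$ tends to 0 weakly and $\|y_n'\|_2\to0$, and these two facts give $by_n\to0$ in $H^1$. The nonzero spectrum of such an operator therefore consists of eigenvalues. If $\zeta v=T(bv)$ and $v(0)=0$, then by (\ref{Tprop}) the transforms $U=\hat v$ and $V=\widehat{bv}$ obey
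\beq\label{UV}
\zeta\, U(s)=s^{-2}\,V(-1/s).
\eeq

For $D$-regular graphs, $\Gamma$ is a number $u=u(z)$ and $h=e^{iu\rho}$, with
\beq\label{udef}
z+Ku=-1/u,\qquad \Im u>0.
\eeq
The function $u$ continues analytically through $(-2\sqrt K,2\sqrt K)$, where it is nonreal and $K|u|^2=1$. The linearization of (\ref{ham}) at this McKay solution is $K\mathcal M$, where
\beq\label{Mspec}
\mathcal Mv=T\big[e^{i(z+(K-1)u)\rho}\,v\big],\qquad \operatorname{spec}\mathcal M\subset\{0,1,u^2,u^4,\ldots\}.
\eeq
Indeed, an eigenfunction with $v(0)\ne0$ has $\zeta=1$. If $v(0)=0$, then (\ref{UV}) becomes $\zeta V(s)=M'(s)V(M(s))$, with $M(s)=-1/(z+(K-1)u+s)$. Since $M(u)=u$ and $M'(u)=u^2$, the first nonzero Taylor coefficient of $V$ at $u$ gives $\zeta=u^{2j}$ with $j\ge1$.

\section{Decay of the saddle point}\label{secdecay}

We first show that the decay of the McKay solution is peculiar to regular graphs. The statement covers all solutions of (\ref{ham}), whether or not they come from the tree. Let $k_-$ and $k_+=K$ be the smallest and largest values of $d-1$ present.

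\begin{theorem}\label{thdecay}
Suppose $1\le k_-<k_+<\infty$, and let $z=\la$ be real. Then no solution of (\ref{ham}) satisfies $|h(\rho)|\le Ce^{-\eps\rho}$ with $\eps>0$.
\end{theorem}

We use P\'olya's theorem \cite[Ch.~5]{boas} in the following form. Let $f\not\equiv0$ be entire of exponential type, and let $\Sigma(f)$ be the smallest compact convex set outside which $s\mapsto\hat f(-s)$ continues holomorphically. Then
\beq\label{polya}
H_f(\theta)\equiv\limsup_{r\to\infty}\frac{\log|f(re^{i\theta})|}{r}=\max_{s\in\Sigma(f)}\Re(ise^{i\theta}).
\eeq
For example, $\Sigma(e^{ia\rho})=\{a\}$.

\begin{proof}
Suppose $h$ decays exponentially. Then so does $f=e^{i\la\rho}\phi(h)$. Expanding $J_1$ in (\ref{Tdef}) gives
\[
h(\rho)=1-\sum_{n\ge0}\frac{(-1)^n\rho^{n+1}}{n!\,(n+1)!}\int_0^\infty d\rho'\,\rho'^{\,n}f(\rho'),
\]
and the integrals are bounded by $Cn!\,\eps^{-n-1}$. So $h$ is entire of exponential type, and so is $f$. By (\ref{polya}) at $\theta=0$, the set $\Sigma=\Sigma(h)$ lies in the open upper half-plane.

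Give the half-plane its hyperbolic metric, in which discs are Euclidean discs. There is a unique closed disc $B$ of least hyperbolic radius that contains $\Sigma$; it may be a point. By the last identity in (\ref{Tprop}), $\hat f(-s)$ is holomorphic outside the disc $-1/B$. (It is regular at $s=0$ because $f$ decays exponentially.) Hence
\beq
\Sigma(\phi(h))\subset B'\equiv-1/B-\la,
\eeq
and $B'$ has the same hyperbolic radius as $B$, since $\la$ is real.

Along a ray with $H_h>0$, the highest power in $\phi$ dominates, so $H_{\phi(h)}=k_+H_h$. Along a ray with $H_h<0$, the lowest power dominates, so $H_{\phi(h)}=k_-H_h$. Since $0\notin\Sigma$, the function $H_h$ does not vanish on any interval. By continuity, $H_{\phi(h)}=\max(k_-H_h,k_+H_h)$ everywhere, and (\ref{polya}) shows that $B'$ contains both $k_-\Sigma$ and $k_+\Sigma$. Dilations are hyperbolic isometries, so the uniqueness of $B$ gives $B'/k_-=B=B'/k_+$. This is impossible when $k_-\ne k_+$.
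\end{proof}

Theorem~\ref{thdecay} limits numerical schemes of the kind used in \cite{AE,hmmr}. For any $\gamma>0$, the $L^2$ distance from a solution $h$ to the functions $Q(\rho)e^{-\gamma\rho}$, with $Q$ a polynomial of degree $n$, cannot decrease geometrically in $n$. If it did, the coefficients of $h$ in the orthogonal Laguerre basis $L_j(2\gamma\rho)e^{-\gamma\rho}$ would decrease geometrically. Then $\hat h(-s)$ would be holomorphic outside a closed disc in the upper half-plane, and $h$ would decay exponentially.

At zero energy we can say what replaces exponential decay. On the imaginary $z$-axis, $\Gamma$ is purely imaginary, so the natural solutions at $z=0$ are positive mixtures of decaying exponentials.

\begin{theorem}\label{thzero}
Suppose $2\le k_-<k_+<\infty$. If $h(\rho)=\E\,e^{-\rho Y}$, with $0<Y<\infty$, solves (\ref{ham}) at $z=0$, then for large $\rho$
\beq
e^{-C\rho^\beta}\le h(\rho)\le e^{-\rho^\beta/C},\qquad \beta=\frac12+\frac{\log k_-}{2\log k_+}.
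\eeq
\end{theorem}

\begin{proof}
The equation says that $Y$ has the law of $1/(Y_1+\cdots+Y_k)$. Put $N=(k_+k_-)^n$ and $\delta=(k_-/k_+)^n$. Choose $n$ so that $\rho$ is comparable to $N/\delta=k_+^{2n}$, which makes $N$ comparable to $\rho^\beta$. It is enough to prove
\beq\label{tails}
\Prob(Y\le C\delta)\ge e^{-CN},\qquad \Prob(Y\le\delta/C)\le e^{-N}.
\eeq
For the first bound, require $2n$ generations of the tree to have alternately $k_+$ and $k_-$ children, and require the values below them to be at most the median of $Y$. These are $O(N)$ independent conditions, and every two generations multiply the upper bound on the values by $k_-/k_+$.

For the second bound, let $Z=1/Y$. Two steps of the recursion show that $Z$ is stochastically smaller than each of
\beq\label{twosums}
\sum_{i\le k_+}\min(Z_{i1},Z_{i2})\qquad\mbox{and}\qquad \frac1{k_-^2}\sum_{i\le k_+}\sum_{j\le k_-}Z_{ij},
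\eeq
where the $Z_{ij}$ are independent copies of $Z$. Choose $\eps$ with $(1+2\eps)^{k_+}<2$, then $z_0$ with $\Prob(Z>z_0)\le\eps$, and then $a>0$ with $e^{az_0}\le1+\eps$. By the first sum in (\ref{twosums}), $m_L=\E\,e^{a\min(Z,L)}$ satisfies $m_L\le(1+\eps m_L)^{k_+}$, so $m_L\neq2$. As $m_L$ is continuous in $L$ and $m_0=1$, we get $\E\,e^{aZ}\le2$. Using the second sum $n$ times, we find that $Z$ is stochastically smaller than $1/\delta$ times the average of $N$ independent copies of itself. Chernoff's bound completes (\ref{tails}).
\end{proof}

For degrees 3 and 5, the exponent is $3/4$ whatever the proportions. Proposition~\ref{propan} below, with $\la=0$ and $t_1=0$, shows that the solution coming from the tree has the form assumed here whenever vertices of degree less than $D$ are sufficiently rare.

\section{The saddle point on the real axis}\label{secreal}

We call vertices of degree less than $D$ \emph{defects}. Fix a probability vector $(\xi_d)_{3\le d<D}$ and consider the family
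\beq\label{family}
q_D=1-t,\qquad q_d=t\,\xi_d\quad(3\le d<D),\qquad 0\le t<1.
\eeq
Here $t$ is the fraction of edge ends attached to defects. Every degree distribution with degrees at least 3 and maximal degree $D$ belongs to such a family. It is convenient to study
\beq\label{rdef}
r(z,t)=\frac{R(z)}{c}=i\int_0^\infty d\rho\,e^{iz\rho}\sum_d\frac{q_d}{d}\,h^d.
\eeq

\begin{proposition}\label{propan}
Let $\la\in(-2\sqrt K,2\sqrt K)$ be transcendental and let $0\le t_1<1$. There are a disc $\cD$ centred at $\la$ and a convex complex neighbourhood $\mathcal N$ of $[0,t_1]$ such that $h\in H^1$ and $r$ extend to bounded continuous functions on $\{z\in\cD,\ \Im z\ge0\}\times\mathcal N$. They are holomorphic in $t$, and jointly holomorphic for $\Im z>0$. If $t_1=0$, then $\la$ need not be transcendental.
\end{proposition}

In particular, $\mu$ has a continuous density near $\la$, and this density is analytic in $t$. We need one energy $\la$ that works for all $t$ at once, so results valid for almost every energy at fixed $t$ would not suffice.

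The proof takes five steps. In the first four, $t\in(0,1)$ is fixed, and $z=\la+i\eta$ with $\eta$ tending to 0 along a sequence, from which we freely extract subsequences.

\paragraph{Step 1. The cavity variables stay finite.}
Put $\iota(\Gamma)=\Im\Gamma/(1+|\Gamma|^2)=\Im S/(1+|S|^2)$. The imaginary part of (\ref{rec}) reads
\beq\label{ward}
(1+|S|^2)\,\iota=\eta+\sum_{i\le k}(1+|\Gamma_i|^2)\,\iota_i.
\eeq
If all $|\Gamma_i|\le1$, this gives $\iota_i\le C\iota$ for all $i$. Otherwise it gives $\iota_i\le C\iota$ for the input of largest modulus. That input has $|S_i|<1$, so the same kind of bound holds for all of its own inputs. Thus $F(\tau)=\Prob(\iota\le\tau)$ satisfies $F(\tau)\le D\,F(C\tau)^2$. Let $\tau_\eta$ be the least $\tau$ with $F(\tau)\ge1/(2D)$. Iteration gives
\beq\label{lowtail}
D\,F(C^{-j}\tau_\eta/2)\le2^{-2^j},\qquad j\ge0.
\eeq

Mark each directed edge by $(\Gamma_e,\iota_e/\tau_\eta)$, allowing the value $\infty$ in both entries. Along a subsequence, the marked tree converges in law to a tree with marks $(\Gamma_e,I_e)$, and $\eta/\tau_\eta\to\theta\in[0,\infty]$. The limit is unimodular. The inputs of an edge are still independent copies of it, and the two directions of a typical edge are still independent. By (\ref{lowtail}), $I_e>0$ almost surely, and by the choice of $\tau_\eta$, $\Prob(I_e<\infty)>0$.

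Call an edge with $I_e<\infty$ a \emph{pole} if $\Gamma_e=\infty$, and \emph{tame} otherwise. Taking limits in (\ref{rec}) and (\ref{ward}), we obtain three rules.
\begin{itemize}
\item If $I_e<\infty$ and $\Gamma_e\ne0$, then $\theta<\infty$ and all inputs of $e$ are tame.
\item If $\theta<\infty$ and all inputs are tame, then $I_e<\infty$, and (\ref{rec}), (\ref{ward}) hold at $e$ with $\la,\theta,I$ in place of $z,\eta,\iota$.
\item If $e$ is tame and $\Gamma_e=0$, then one of its inputs is a pole. This follows from the bound on the largest input.
\end{itemize}

Suppose tame edges with $\Gamma_e=0$ have positive probability. Then so do poles, and $\theta<\infty$. Call a vertex $a$ \emph{resonant} if all edges entering it are tame and $\la+\sum_b\Gamma_{ba}=0$. With positive probability, an edge $a\to b$ is a pole while $b\to a$ is tame with $\Gamma_{ba}=0$, and then $a$ is resonant.

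For any resonant $a$ and any neighbour $b$, the rules give $\Gamma_{ab}=1/\Gamma_{ba}$ and $I_{ab}<\infty$. If $\Gamma_{ba}\ne0$, it follows that $b$ is resonant. If $\Gamma_{ba}=0$, then $a\to b$ is a pole and $b$ is not resonant. On a connected component of resonant vertices, the relation $\psi_b=-\Gamma_{ba}\psi_a$ therefore defines, up to a constant factor, a nowhere vanishing eigenfunction of that component with eigenvalue $\la$.

Give each boundary edge $b\to a$ of the component, with $a$ inside, the positive weight $|\psi_a|^2I_{ba}$. Iterating (\ref{ward}) from one of the poles $a\to b$ shows that all the other boundary edges have total weight at most $|\psi_a|^2I_{ab}<\infty$. So a component with nonempty boundary has a finite nonempty set of heaviest boundary edges. Let each of its vertices distribute a unit mass evenly over the inner endpoints of these edges. By unimodularity no vertex receives infinite mass, so the component is finite. Then $\la$ is an eigenvalue of a finite tree, contrary to its being transcendental. (This use of mass transport follows Salez's analysis of atoms \cite{salez}, adapted here to the scale $\tau_\eta$.)

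Consequently $I_e<\infty$ forces all inputs to be tame, and
\[
0<\Prob(I_e<\infty)\le\Prob(e\mbox{ is tame})^2\le\Prob(I_e<\infty)^2.
\]
So all edges are tame. From now on, $\Gamma$ denotes this limit, which is finite and nonzero and solves (\ref{rec}) at $z=\la$. We write
\beq
W=\la+\Gamma_2+\cdots+\Gamma_k,\qquad S=W+\Gamma_1.
\eeq
As in \cite{BCS}, $\Prob(\Gamma\in\R)$ is a fixed point of $\phi$, so it equals 0 or 1.

\paragraph{Step 2. The limit has a density.}
First, $\Gamma$ has no atoms. Otherwise, let $\mathcal A$ be the finite set of its heaviest atoms. Then $S$ has an atom $s$ of the same mass, which requires $s-W\in\mathcal A$ almost surely. So $W$ takes at most $|\mathcal A|$ values. But $W-\la$ takes all values in the dilate $(k-1)\mathcal A$ for two different $k$, and these two sets are distinct, a contradiction.

We now pass to real variables, as in \cite{MD}. Let $Y=\Re\Gamma+\chi\Im\Gamma$, where $\chi$ is an independent standard Cauchy variable, so that $\E\,e^{i\rho Y}=\E\,e^{i\rho\Gamma}$ for $\rho\ge0$. Under sums and inversion, Cauchy laws transform like their complex parameters. Hence, both before and after the limit, $Y_0=-1/\tilde S$ has the law of $Y$, where
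\beq
\tilde S=\tilde W+Y_1,\qquad \tilde W=\la+\eta\chi_0+Y_2+\cdots+Y_k,
\eeq
and $\chi_0$ is a further Cauchy variable. Let $\nu$ be the limiting law of $Y$. It has no atoms, and we claim that it is absolutely continuous.

For $\eta>0$, let $p_Y$ and $p_S$ be the densities of $Y$ and $\tilde S$, and put $Z_i=\log p_Y(Y_i)$. We have $p_S(\tilde S)=Y_0^2\,p_Y(Y_0)$, and $\E[p_S(\tilde S)/p_Y(Y_i)]=1$ for $i=1,2$. Also, $\log|Y_0|$ is tight as $\eta\to0$. By Markov's inequality, $Z_0\le\min(Z_1,Z_2)+C_\eps$ with probability at least $1-\eps$, so
\[
\Prob(Z_0>a+C_\eps)\le\Prob(Z_0>a)^2+\eps\qquad\mbox{for all }a.
\]
For small $\eps$, we have $y^2+\eps\le y-\eps$ on $[3\eps,1-3\eps]$. Hence all but $6\eps$ of the law of $Z_0$ lies in an interval whose length does not depend on $\eta$. It follows that $Z_1-Z_0$ is tight, and so is $p_Y(Y_1)/p_S(\tilde S)$.

This ratio is the density of the joint law of $(\tilde S,\tilde W)$ with respect to the product of its marginals. Thus the joint law of any set is at most $\eps$ plus $C_\eps$ times its product measure, and this inequality survives weak limits. In the limit, the conditional law of $\tilde S$ given $\tilde W$ is therefore absolutely continuous with respect to the law of $\tilde S$. Fix all summands of $\tilde W$ except $Y_2$. We obtain a probability measure $m$ such that the translate $\nu_y$ of $\nu$ by $y$ satisfies $\nu_y\ll m$ for $\nu$-almost every $y$.

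The rest is an elementary case of the Mackey--Weil argument \cite{mackey}. The space $L^1(m)$ is separable, and the distance from $\nu_y$ to any fixed element is lower semicontinuous in $y$. By Lusin's theorem, $y\mapsto\nu_y$ is continuous in total variation on a compact set $E$ with $\nu(E)>0$. So $\|\nu_a-\nu\|\to0$ as $a\to0$ within the difference set $E-E$. Approximating the indicator of $E$ by continuous functions gives the same for $\nu'=\nu(\,\cdot\,|E)$.

Now $\delta(a)=\frac12\|\nu'_a-\nu'\|$ is subadditive. It equals 1 outside $E-E$, and it is less than $1/2$ on $E'=(E-E)\cap[-a_0,a_0]$ for small $a_0$. So the closed symmetric set $E'$ contains every sum of two of its elements that lies in $[-a_0,a_0]$. It has arbitrarily small nonzero elements, because $E$ is infinite, and hence $E'=[-a_0,a_0]$. Translations thus act continuously on $\nu'$ in total variation, which means that $\nu'$ is absolutely continuous. The mass of the singular part of $\nu$ is therefore less than 1. By the recursion, it is at most its own square, so it vanishes.

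\paragraph{Step 3. The density is at most $C/(1+y^2)$.}
Measure lengths on $\R\cup\{\infty\}$ by $dy/(1+y^2)$, which is invariant under $y\mapsto-1/y$. Let $N(\ell)$ be the largest probability of an arc of length $\ell$; it is the same for $Y$ and $\tilde S$. Let $N_0(\ell)$ be the largest probability that $\tilde S$ lies in an interval of Euclidean length $\ell$. Splitting the law of $Y_1$ into a part of mass at most $\eps$ and a part with bounded density, and using $Y_2$ on the first part, we get
\beq\label{N0}
N_0(\ell)\le\eps N(\ell)+C_\eps\ell.
\eeq
Conversely, $N(\ell)\le CN_0(\ell)$. Indeed, let $\tilde S$ lie in an arc of length $\ell$ and put $\Lambda=|\la|+K$. The case $|\tilde S|\le\Lambda$ contributes at most $CN_0(\ell)$. Otherwise some $Y_i$ has $|Y_i|\ge1$ and $|\tilde S|\le\Lambda|Y_i|$. Given the other summands, these conditions confine $Y_i$ to a bounded number of arcs of length at most $\Lambda^2\ell$. They therefore confine $-1/Y_i$, which has the law of $\tilde S$, to a bounded number of subintervals of $[-1,1]$ of Euclidean length at most $2\Lambda^2\ell$.

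Taking $\eps$ small in (\ref{N0}) gives $N(\ell)\le C\ell$, which is the claimed bound. The density of $\tilde W$ obeys the same bound by convolution. By Plancherel's theorem, $h=\E\,e^{i\rho Y}$ belongs to $H^1$, and comparing transforms through (\ref{Tprop}) shows that it solves (\ref{ham}) at $z=\la$.

\paragraph{Step 4. The linearized equation.}
On $\{v\in H^1:v(0)=0\}$, consider
\[
\mathcal Lv=T(bv),\qquad b=e^{i\la\rho}\phi'(h)=\E[k\,e^{iW\rho}].
\]
We show that the spectrum of $\mathcal L$ lies in the closed unit disc and does not contain 1. Let $\mathcal Lv=\zeta v$ with $v\ne0$ and $|\zeta|\ge1$. Besides (\ref{UV}), we have
\beq\label{VU}
V(s)=\E[k\,U(W+s)]=\E[k\,U(\tilde W+s)].
\eeq
Since $bv$ is integrable, $V$ is bounded and continuous on the closed upper half-plane. So $U$, which is in the Hardy class $H^2$, is continuous away from 0 and is $O(|s|^{-2})$. In particular, it is integrable on $\R$. The last expression in (\ref{VU}) and Step~3 now give $|V(s)|\le C/(1+s^2)$ on $\R$. By (\ref{UV}), $U$ is bounded on $\R$, and hence in the half-plane. It follows that $(1+|s|^2)|V(s)|$ is bounded and that (\ref{VU}) holds for all $\Im s\ge0$. By Step~2, for each such $s$, both $W+s$ and $U(W+s)$ are almost surely nonzero.

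For $\eta>0$, weight the law of $\Gamma$ by $\iota(\Gamma)/\E\iota$. Let $\sigma$ be a subsequential limit of these probability measures on the closed half-plane with $\infty$ added. Dropping $\eta$ from (\ref{ward}), using the symmetry between the inputs and applying Fatou's lemma, we get
\beq\label{super}
\int\sigma(ds)\,F(s)\ge\int\sigma(ds)\,\E\left[k\,F\Big(\frac{-1}{W+s}\Big)\frac{1+|s|^2}{1+|W+s|^2}\right]
\eeq
for all continuous $F\ge0$, and hence for all Borel $F\ge0$. At $s=\infty$ the bracket equals $kF(0)$, so $\sigma$ is not concentrated at $\infty$. Take $F(s)=(1+|s|^2)|V(s)|$ and $F(\infty)=0$. By (\ref{UV}) and (\ref{VU}), with both integrals over finite $s$,
\[
\int\sigma(ds)\,(1+|s|^2)\,\big|\E[k\,U(W+s)]\big|\ \ge\ |\zeta|\int\sigma(ds)\,(1+|s|^2)\,\E\big[k\,|U(W+s)|\big].
\]
The left side is finite and the right side is positive. So $|\zeta|=1$, and for $\sigma$-almost every finite $s$, the argument of $U(W+s)$ is almost surely that of $V(s)$.

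Suppose $\Gamma$ is real. Its support is invariant under $y\mapsto-1/(\la+Ky)$. This map is conjugate to a rotation with multiplier $Ku^2$, and the rotation is irrational because $\la$ is transcendental. As in \cite{BCS}, it follows that $\Gamma$ and $W$ have full support in $\R$. Then $U$ has constant argument along a whole horizontal line. Its integral along that line vanishes by Cauchy's theorem, so $U\equiv0$, a contradiction.

Suppose instead that $\Im\Gamma>0$ and $\zeta=1$. Then $\sigma$ is equivalent to the law of $\Gamma$. Hence $U(S)$ almost surely has the argument of $V(\Gamma_1)$, and by symmetry also that of $V(\Gamma_2)$. By independence, this common argument is constant. But (\ref{UV}) says that $U(S)=\Gamma^2V(\Gamma)$ for $\Gamma=-1/S$. This gives $\Gamma^2>0$, again a contradiction.

\paragraph{Step 5. Continuation in $z$ and $t$.}
For each $t_0\in(0,1)$, we now have a solution $h_0\in H^1$ at $z=\la$ for which $(1+\mathcal L)/2$ has spectral radius less than 1. For $t_0=0$, the same holds for the McKay solution at every $|\la|<2\sqrt K$, since the possible nonzero eigenvalues of $\mathcal L$ are $Ku^{2j}$ with $j\ge1$. Consider the damped map
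\beq\label{damp}
h\ \mapsto\ \tfrac12h+\tfrac12T\big[e^{iz\rho}\phi(h)\big]
\eeq
on $\{h\in H^1:h(0)=1\}$. The map and its derivative in $h$ are continuous in $(h,z,t)$ for $\Im z\ge0$ and complex $t$. In a suitable equivalent norm, it is therefore a uniform contraction of a small ball around $h_0$, for all $(z,t)$ near $(\la,t_0)$. Its iterates starting from $h_0$ converge uniformly, and the limit has the stated continuity and holomorphy.

For $\Im z>0$ and $t\in[0,1)$, the iterates are of the form $\E\,e^{i\rho\Gamma^{(m)}}$. Here $\Gamma^{(m)}$ is produced by (\ref{rec}) on a tree grown for $m$ rounds, in each of which every unfinished vertex branches with probability $1/2$. The depth of the initial data tends to infinity in probability, and the recursion forgets them. So the limit is the solution that comes from the tree. In particular, the local solutions for different $t_0$ agree where they overlap. Covering $[0,t_1]$ by finitely many neighbourhoods and using (\ref{rdef}) proves Proposition~\ref{propan}.\hfill$\square$

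\section{Expansion around the McKay distribution}\label{secexp}

Fix $\la\in(-2\sqrt K,2\sqrt K)$. Let $\cD$ be a disc centred at $\la$, so small that Proposition~\ref{propan} applies with $t_1=0$, that $u$ is holomorphic in $\cD$, and that
\beq\label{small}
0<|u|<1,\qquad Ku^m\ne1\quad\mbox{for all }m\ge0
\eeq
throughout $\cD$. In the upper half of $\cD$ we have a convergent series
\beq\label{virial}
r(z,t)=\sum_{n\ge0}r_n(z)\,t^n.
\eeq
One expects $r_n$ to be a sum over the positions of $n$ defects. (A first-order expansion of this kind, for a different model, is studied in \cite{KP}.) On a tree such sums diverge, because there are of order $K^\ell$ positions at distance $\ell$. We make sense of them by continuing analytically in the number that counts these positions.

Write
\beq
h=w\,e^{iu\rho}+v,\qquad w=(1-t)^{-1/(K-1)},\qquad a_{dj}=q_d\,\frac{(d-1)!}{(d-j)!}\,w^{d-j}.
\eeq
The choice of $w$ makes $a_{D1}=w$ and $a_{D2}=K$. We expand (\ref{ham}) and (\ref{rdef}) by the binomial theorem. With $E_{dj}=e^{i(z+(d-j)u)\rho}$, the result is
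\begin{align}
v&=K\mathcal Mv+Tf,\qquad f=\sum_{\substack{1\le j\le d\\ (d,j)\ne(D,1),(D,2)}}\frac{a_{dj}}{(j-1)!}\,E_{dj}\,v^{j-1},\label{veq}\\
r&=i\sum_{0\le j\le d}\frac{a_{dj}}{j!}\int_0^\infty d\rho\,E_{dj}\,v^j.\label{rv}
\end{align}
We compare $r$ with
\beq\label{Gdef}
G=i\sum_{\substack{0\le j\le d\\ (d,j)\ne(D,0),(D,1)}}\frac{a_{dj}}{j!}\,\big[1+(d-j)u'\big]\int_0^\infty d\rho\,E_{dj}\,v^j,
\eeq
where $u'=du/dz=1/(u^{-2}-K)$. Since $(d-j)a_{dj}=w\,a_{d,j+1}$, the part of $G$ proportional to $u'$ is $iwu'\hat f(u)$. By (\ref{veq}), $f=Tv-KE_{D2}v$. So (\ref{Tprop}) and (\ref{udef}) give
\[
iwu'\hat f(u)=iw\,\hat v(z+Ku)-w\,v(0)\,u'/u.
\]
The first term on the right is the $(D,1)$ term of (\ref{rv}), and $v(0)=1-w$. Adding the $(D,0)$ term, we find
\beq\label{rG}
r=G+w(1-w)\frac{u'}{u}+\frac{w^2u}{D(1-u^2)}.
\eeq
The last two terms are holomorphic in $\cD$.

Now replace the coefficient $K$ of $\mathcal Mv$ in (\ref{veq}), and the coefficient $a_{D2}$ in (\ref{Gdef}), by a variable $\kappa$. Each term of $f$ contains a factor $t$ or at least two factors $v$. So (\ref{veq}) has a unique formal solution $v=\sum_{n\ge1}v_nt^n$ whenever $1-\kappa\mathcal M$ is invertible. By (\ref{Mspec}), the coefficients of $v$ and $G$ are holomorphic in $\kappa$ away from the discrete set $\{u^{-m}\}_{m\ge0}$. At $\kappa=K$ they are the Taylor coefficients of the true functions. For small $\kappa$ they can be computed by plain iteration, which produces absolutely convergent sums over finite trees.

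Define a \emph{core} $\cC$ to be a finite tree in which each vertex $b$, of degree $j_b$ in $\cC$, carries a label $d_b\ge j_b$. The label is $D$ or a degree with $\xi_d>0$, and every vertex with $j_b\le1$ must be a defect. We complete $\cC$ by attaching $d_b-j_b$ infinite $K$-ary trees at each $b$. The resolvent of the completed tree, restricted to $\cC$, is the inverse of
\beq
B_\cC=A_\cC-z-u\,\mathrm{diag}(d_b-j_b).
\eeq
Each application of $T$ in the iteration of (\ref{veq}) performs one step of (\ref{rec}), and the factorials remove the orderings of children. The integral in (\ref{Gdef}) then produces a diagonal entry of $B_\cC^{-1}$. Hence, for small $\kappa$ and order by order in $t$,
\beq\label{Gsum}
G=\sum_\cC\Omega_\cC\sum_{b\in\cC}\big[1+(d_b-j_b)u'\big](B_\cC^{-1})_{bb}=-\sum_\cC\Omega_\cC\,\partial_z\log\det B_\cC,
\eeq
where the sums run over isomorphism classes, $\Omega_\cC=\prod_ba_{d_bj_b}/|\mathrm{Aut}\,\cC|$ and $a_{D2}=\kappa$.

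The determinant can be written in terms of the defects alone. By (\ref{udef}), $uB_\cC$ is the sum of $u^2\mathrm{diag}(D-d_b)$ and the Ihara--Bass matrix $1+uA_\cC+u^2\mathrm{diag}(j_b-1)$. On a tree, the latter has determinant $1-u^2$, as one sees by eliminating leaves. Its inverse has entries $(-u)^{\mathrm{dist}(a,b)}/(1-u^2)$, as one sees by multiplying out. The signs can be conjugated away because trees are bipartite. Therefore
\beq\label{Delta}
\Delta_\cC(z)\equiv u^{|\cC|}\det B_\cC=(1-u^2)\det\left[\delta_{ab}+\frac{(D-d_a)\,u^{2+\mathrm{dist}(a,b)}}{1-u^2}\right]_{a,b\ \mathrm{defects}}.
\eeq
This function is holomorphic in $\cD$ and has no zeros with $\Im z>0$. We call its zeros the \emph{resonances} of $\cC$.

\begin{proposition}\label{proppole}
Suppose some core has a resonance in $\cD$. Let $n$ be the least number of defects in such a core, and let $z_*\in\cD$ be a resonance of a core with $n$ defects. Then $r_n$ continues meromorphically to $\cD$ and has a pole at $z_*$.
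\end{proposition}

\begin{proof}
Replace each chain of vertices of type $(d,j)=(D,2)$ in a core by a single edge. This leaves a \emph{skeleton} $\mathcal S$, whose edges have lengths $\ell_e\ge1$. There are finitely many skeletons with at most $n$ defects, and only these contribute at order $t^n$. Equation (\ref{Gsum}) becomes
\beq\label{Gskel}
G=-\sum_{\mathcal S}\Omega_{\mathcal S}\sum_{\ell}\kappa^{\sum_e(\ell_e-1)}\,\partial_z\log\Delta_{\mathcal S,\ell}+\frac{u'}{u}\sum_\cC\Omega_\cC\,|\cC|.
\eeq
The coefficients of the last sum do not depend on $z$. They are rational in $\kappa$, with poles only at $\kappa=1$, so this term causes no singularity.

Fix a skeleton with at most $n$ defects, and a smaller concentric disc $\cD'$ containing $z_*$. By (\ref{Delta}), $\Delta_{\mathcal S,\ell}=P(z,y)$, where $P$ is a polynomial in the variables $y_e=u^{\ell_e}$. Allow $\ell_e=\infty$, meaning $y_e=0$. Every edge of the skeleton has defects on both sides. So if some $\ell_e=\infty$, the matrix in (\ref{Delta}) splits into blocks, and up to a power of $1-u^2$, $P$ is a product of determinants of cores with fewer than $n$ defects. By the choice of $n$, this product does not vanish in $\cD$.

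The pairs $(z,\ell)$ with $z\in\overline{\cD'}$ and some $\ell_e=\infty$ form a compact set, so $|P|$ is bounded below on it. By uniform continuity, there is $\delta>0$ such that $P\ne0$ whenever a nonempty set of the $y_e$ lies in $|y_e|\le\delta$ and the remaining ones are positive powers of $u$. Choose $L$ with $|u|^L\le\delta/2$ on $\overline{\cD'}$, and call an edge \emph{long} if $\ell_e\ge L$.

Split the sum over $\ell$ into finitely many parts, by specifying which edges are long and the lengths of the others. In a part with at least one long edge, expand $\log P=\sum_mc_m(z)\prod_ey_e^{m_e}$ in the long variables, with $|c_m|\le C\delta^{-|m|}$. Summing over their lengths gives, up to a power of $\kappa$,
\beq
\sum_mc_m(z)\prod_{e\ \mathrm{long}}\frac{\kappa^{L-1}u^{m_eL}}{1-\kappa u^{m_e}}.
\eeq
This series converges locally uniformly as long as no denominator vanishes. It therefore provides the continuation to $\kappa=K$, and by (\ref{small}) the result is holomorphic in $z\in\cD'$.

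There remain finitely many cores with no long edge. Those with fewer than $n$ defects contribute holomorphic functions. Those with $n$ defects have $\Omega_\cC=\omega_\cC t^n+O(t^{n+1})$, with $\omega_\cC>0$ at $\kappa=K$. They include every core with $n$ defects and a resonance at $z_*$, since $P\neq0$ when an edge is long. By (\ref{rG}) and (\ref{Gskel}), $r_n$ is meromorphic in $\cD'$ and
\beq
\operatorname*{Res}_{z=z_*}r_n=-\sum_{\cC\ \mathrm{with}\ n\ \mathrm{defects}}\omega_\cC\,\operatorname{ord}_{z_*}\Delta_\cC<0.
\eeq
Letting $\cD'$ exhaust $\cD$ completes the proof.
\end{proof}

\section{Natural boundaries for mixed-regular graphs}\label{secmix}

We now show that resonances are present near every energy. We use normal families, in the way that Peters and Regts \cite{PR} locate zeros of partition functions on trees.

\begin{proposition}\label{propres}
If $\la\in(-2\sqrt K,2\sqrt K)$ is transcendental, every sufficiently small disc $\cD$ centred at $\la$ contains a resonance of some core.
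\end{proposition}

\begin{proof}
Suppose not. Formula (\ref{Delta}) holds for any finite subtree that contains all the defects. By Cramer's rule, all diagonal resolvent entries of all trees with finitely many defects then continue holomorphically to $\cD$.

Choose $k=d-1$ with $\xi_d>0$, and put $M_j(y)=-1/(z+jy)$. Let $\mathcal F$ be the family of meromorphic functions on $\cD$ obtained from $u$ by finitely many applications of $M_k$ and $M_K$. These are the cavity functions of spherically symmetric trees. Joining the roots of two such trees by an edge gives a tree with the allowed degrees and finitely many defects. Its resolvent entry at the first root is $y_1/(1-y_1y_2)$. Taking $y_2=y_1$ and $y_2=u$, we see that each $y\in\mathcal F$ avoids the three distinct values $1$, $-1$ and $1/u(z)$. By Montel's theorem, the closure $\overline{\mathcal F}$ is compact for locally uniform convergence on the Riemann sphere. It is invariant under $M_K$.

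At $z=\la$, both maps are orientation-preserving isometries of the hyperbolic plane. The map $M_K$ is an irrational rotation about $u$. The map $M_k$ moves $u$, so it is a nontrivial hyperbolic translation followed by a rotation about $u$. Powers of $M_K$ undo that rotation to any accuracy. Hence some $M=M_K^mM_k$ is hyperbolic at $\la$, and so on a real interval around $\la$.

Any limit point $y\in\overline{\mathcal F}$ of the iterates $M^nu$ takes values in $\R\cup\{\infty\}$ on that interval. So does any limit point of the sequence $M_K^ny$. But in the upper half of $\cD$ the recursion forgets its initial data, so $M_K^ny\to u$ there. This limit point is therefore $u$, which is not real on the interval.
\end{proof}

Poles of the coefficients $r_n$ do not by themselves prevent the sum (\ref{virial}) from being analytic at a particular $t$. Potential theory shows that this can happen only for very few $t$. The idea goes back to Hartogs, and P\'erez-Marco \cite{PM} used it in a similar way for Birkhoff normal forms.

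\begin{theorem}\label{thmain}
Let $D\ge4$, and consider the family (\ref{family}) for any probability vector $(\xi_d)_{3\le d<D}$. For all $t\in(0,1)$ outside a set of zero logarithmic capacity, $R(z)$ has no analytic continuation from the upper half-plane to a neighbourhood of any point of $[-2\sqrt{D-1},2\sqrt{D-1}]$. For these $t$, there is no open subinterval of the spectrum on which $\mu$ has a real-analytic density. The same conclusions hold for Lebesgue-almost every degree distribution on any fixed finite set of two or more degrees, all at least 3.
\end{theorem}

We need the following form of the two-constants theorem \cite[Sec.~4.3]{ransford}. Let $E$ and $E'$ be compact subsets of a bounded domain $\mathcal N$, with $E$ of positive capacity. There is $\alpha>0$ such that every holomorphic function with $|f|\le1$ on $\mathcal N$ satisfies $\sup_{E'}|f|\le(\sup_E|f|)^\alpha$.

\begin{proof}
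Fix a transcendental $\la$ in the spectrum and $t_1<1$, and take $\cD$ and a bounded $\mathcal N$ from Proposition~\ref{propan}. Choose $\delta>0$ so that the closed disc of radius $\delta$ about $z_0=\la+i\delta$ lies in $\cD$. Write
\beq\label{taylor}
r(z,t)=C\sum_{m\ge0}f_m(t)\Big(\frac{z-z_0}{\delta}\Big)^m,
\eeq
where $C$ is a bound for $|r|$. The $f_m$ are holomorphic in $\mathcal N$, and $|f_m|\le1$ there.

This disc touches the real axis only at $\la$. So if $R$ continues to a neighbourhood of $\la$ for some $t\in[0,t_1]$, the radius of convergence in (\ref{taylor}) exceeds $\delta$. Then $t$ belongs to one of the compact sets
\[
E_l=\big\{t\in[0,t_1]:\ |f_m(t)|\le e^{-m/l}\mbox{ for all }m\ge l\big\},\qquad l=1,2,\ldots
\]
Suppose that some $E_l$ has positive capacity. By the two-constants theorem, $|f_m(t)|\le e^{-\alpha m/l}$ for all $m\ge l$ and all $t$ in a closed disc about 0. By Cauchy's estimates in $t$, every $r_n$ is then holomorphic in the same disc $|z-z_0|<\delta e^{\alpha/l}$, which contains a neighbourhood of $\la$. This contradicts Propositions~\ref{proppole} and~\ref{propres}. So all the $E_l$ have zero capacity.

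Take the union of these sets over $l$, over a sequence $t_1\to1$ and over a countable dense set of transcendental $\la$. The union still has zero capacity. For $t$ outside it, the singular points of $R$ are dense in the spectrum. They form a closed set, so they fill the spectrum. If $\mu$ had a real-analytic density on a subinterval, deforming the contour of integration would continue $R$ through that subinterval.

Finally, $R$ continues through $\la$ exactly when its Taylor series at $\la+i$ has radius of convergence greater than 1. This is a Borel condition on the degree distribution. Sets of zero capacity have zero length, so the last assertion follows from Fubini's theorem in the variables $t$ and $\xi$.
\end{proof}

\section{Conclusions}\label{secconc}

We have shown that the proliferation of exponentials noticed in \cite{AE} changes the analytic nature of the problem. For bounded degrees that are at least 2, an exponentially decaying saddle point at a real energy exists only if the graph is regular. For bounded degrees that are at least 3, and for almost all proportions, the eigenvalue density is analytic nowhere in the spectrum. For those proportions, no formula built from piecewise analytic functions can represent the density, even on a short interval. The dependence on the concentration of defects is much better behaved: near each transcendental energy inside the spectrum, the expansion around the McKay distribution has a positive radius of convergence.

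The main limitation of Theorem~\ref{thmain} is its exceptional set. Along each family (\ref{family}), this set has zero capacity and hence zero Hausdorff dimension, but our argument does not decide any individual mixture. It covers almost all mixtures of degrees 3 and 5, or of degrees 4 and 12, without deciding the two particular proportions plotted in \cite{AE}. Theorem~\ref{thdecay} has no exceptions, and we expect that there are none in Theorem~\ref{thmain} either. We have also excluded vertices of degree 2 from the main theorem, since section~\ref{secreal} uses two independent inputs at every edge.

Theorem~\ref{thdecay} rules out geometric convergence of Laguerre approximations to the saddle point, which is compatible with the good accuracy found at low orders in \cite{AE}. To find the actual rate, one would need the decay exponent at all energies, whereas Theorem~\ref{thzero} gives it only at zero. It would also be interesting to apply the argument of sections~\ref{secexp} and~\ref{secmix} to graph Laplacians, and to the Anderson model on a tree with a discrete potential.

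\end{document}
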